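# SINGULAR ADDITIVE MODELS WITH TIED SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The singular additive model regresses a random function $Y$ on the scores of a random function $X$ along the singular functions of their cross-covariance operator. The existing limit theory for smooth backfitting in this model requires distinct singular values and more than ten moments. We show that additivity can take over the role of the spectral gap. We rotate the estimated singular functions using averaged Hessians of the regression function, which are estimated at the parametric rate by balancing weights. We assume a known finite rank, smoothness, and conditions on the part of $X$ outside the singular space. If $\|X\|\|Y\|$ has a moment of order $5/3$, smooth backfitting on the rotated scores has the same normal limit as if the singular functions were known. Ties are allowed unless two tied components are, on the estimation domain, quadratic polynomials with the same leading coefficient. If $E\|X\|^2\|Y\|^2$ is bounded and a combined spectral and curvature gap $\Delta$ is of larger order than $n^{-1/2}$, the pointwise rate is $n^{-2/5}+n^{-1/2}/\Delta$. Minimax lower bounds show that neither this rate nor the exponent $5/3$ can be improved.

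*Key words and phrases:* Additive model, balancing weights, eigengap, functional data analysis, joint diagonalization, smooth backfitting.

## 1. Introduction

Function to function regression starts from $n$ independent copies of a pair $(X,Y)$ of random elements of $L^2(\mathcal S)$ and $L^2(\mathcal T)$, with $E\|X\|^2+E\|Y\|^2<\infty$. The predictor is usually reduced to a few scores. Müller and Yao (2008) fitted additive functions of principal component scores. Zhang and Wang (2016) and Park, Chen, Tao and Müller (2018), hereafter PCTM, used instead the singular components of Yang, Müller and Stadtmüller (2011), which take the response into account. As these scores are dependent, PCTM estimated the additive functions by smooth backfitting (Mammen, Linton and Nielsen (1999)).

Theorem 1 of PCTM states that their estimator exists, that the backfitting iteration converges geometrically, and that the estimator is asymptotically normal at the rate $n^{-2/5}$. It rests on their assumption (A6), by which the singular values are distinct and $X$ and $Y$ have more than ten moments. Han, Müller and Park (2018) took a similar approach to principal component scores. The most general later treatment known to us is that of Jeon and Van Bever (2022), which extends the Hilbertian backfitting of Jeon and Park (2020) to estimated variables. Its bounds for singular component scores also require simple singular values.

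This restriction is not an artifact of the proofs. At a tie, the sample singular functions are randomly rotated versions of the true ones, and a rotation destroys additivity. Section A.5 gives an example in which every fit that is additive in the usual sample scores is inconsistent.

The same observation suggests a remedy. If a wrong rotation destroys additivity, then additivity carries information about the right one. We construct an estimator on this basis and obtain three results, under conditions (B1)–(B6) of Section 4.

1. The three conclusions of PCTM hold with tied singular values, provided that a combined spectral and curvature gap $\Delta$ is positive. For a positive continuous design density and a large enough estimation domain, this is necessary for the model to be identified. The moment requirement drops to $E(\|X\|\|Y\|)^{5/3}<\infty$, together with a condition on the remainder of $X$ that fourth moments imply.
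2. If $E\|X\|^2\|Y\|^2$ is bounded, the gap may shrink with $n$. The rate is $n^{-2/5}+n^{-1/2}/\Delta$ when $n^{1/2}\Delta\to\infty$. The estimator is equivalent to an oracle when $n^{1/10}\Delta\to\infty$.
3. This rate and the exponent $5/3$ are optimal in the minimax sense.

Our local regularity conditions are slightly stronger than those stated by PCTM. We also add one condition on the regression error, (B5), and show that their theorem needs such a condition too.

Several ingredients have a history. Averaged Hessians were used to find regression directions by Li (1992) and Samarov (1993). Fornasier, Vybíral and Daubechies (2021) and Ba et al. (2024) recover additive structure from approximate Hessians, and Yuan (2011) discusses the special role of quadratic components in identification. Test functions are used as in Delyon and Portier (2013). The joint diagonalization criterion is that of Cardoso and Souloumiac (1993), and its sensitivity was studied by Afsari (2008). Balancing weights are taken from Zubizarreta (2015) and Hirshberg and Wager (2021), and the sample splitting from Schick (1986). The main device here is to balance all ridge functions at once. This gives root-$n$ Hessian estimates in any fixed dimension, with only two derivatives of the regression function and no density estimate.

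Section 2 describes the model and its identification, Section 3 the estimator, and Section 4 the theory. A discussion follows in Section 5. All proofs are in the Appendix.

## 2. Singular Components and the Singular Additive Model

Let $X^c=X-EX$ and $Y^c=Y-EY$. We assume that the cross-covariance operator has known rank $M$, $2\le M<\infty$, so that
$$\mathcal C=E(X^c\otimes Y^c)=\sum_{j=1}^M\sigma_j\,\phi_j\otimes\psi_j \tag{2.1}$$
with orthonormal $\phi_j$ and orthonormal $\psi_j$. Here $(x\otimes y)f=\langle y,f\rangle x$. The $\sigma_j$ are positive, but need not be ordered or distinct. Put $\zeta_j=\langle X^c,\phi_j\rangle$, and let $\nu=X^c-\sum_j\zeta_j\phi_j$ be the remainder. The model is that, for some system satisfying (2.1),
$$Y=m(\zeta)+\varepsilon,\qquad m(z)=g_0+\sum_{j=1}^Mg_j(z_j),\qquad E(\varepsilon\mid\zeta)=0, \tag{2.2}$$
where the $g_j$ take values in $L^2(\mathcal T)$. The component functions of PCTM are $f_{kj}=\langle g_j,\psi_k\rangle$. They are estimated on a compact box $I=I_1\times\cdots\times I_M$ with nonempty interior, under the constraints $E\{g_j(\zeta_j)\mathbb 1(\zeta\in I)\}=0$.

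Let $\rho=2+\max_{z\in I}|z|$ and $\Omega=\{(y,a):y\in\mathbb R^M,\ |y|\le\rho-2,\ 0<a\le1\}$. For $\omega=(y,a)\in\Omega$, define the test function $w_\omega(z)=(a^2-|z-y|^2)_+^3$. If the $g_j$ are twice continuously differentiable, integration by parts gives
$$H_\omega:=\int m(z)\nabla^2w_\omega(z)\,dz=\operatorname{diag}\Big(\int g_j''(z_j)w_\omega(z)\,dz\Big)_{j\le M}. \tag{2.3}$$
Thus the averaged Hessians $H_\omega$, whose entries lie in $L^2(\mathcal T)$, are diagonal in the basis $(\phi_j)$.

Let $\Omega_I$ be the set of $\omega\in\Omega$ for which $w_\omega$ is supported in $I$. For $\kappa\in\{0,1\}$, define
$$d_{jl}^2=\int_{\Omega_I}\Big\|\int\{g_j''(z_j)-g_l''(z_l)\}w_\omega(z)\,dz\Big\|^2d\omega,\qquad \Delta_\kappa=\min_{j\ne l}\big(\kappa|\sigma_j-\sigma_l|+d_{jl}\big),$$
and write $\Delta=\Delta_1$. Letting $a\to0$ shows that $d_{jl}=0$ exactly when $g_j''$ on $I_j$ and $g_l''$ on $I_l$ equal the same constant. In particular, $\Delta>0$ if the singular values are distinct. It is also positive, whatever the singular values, if at most one $g_j$ is a polynomial of degree two or less on $I_j$.

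A *relabelling* permutes the pairs $(\phi_j,\psi_j)$ and changes the signs of some pairs.

**Proposition 1.** *Consider models (2.2) with twice continuously differentiable components, and let $\zeta$ have a positive density on $I$. If $\Delta>0$, the system satisfying (2.1) and (2.2) is unique up to relabelling. It is not unique if, for some $j\neq l$, $\sigma_j=\sigma_l$ and $g_j''$ and $g_l''$ equal the same constant on $\mathbb R$.*

For a positive continuous density on $\mathbb R^M$, the model is therefore identified if and only if $\Delta>0$ for all sufficiently large boxes $I$.

## 3. Estimation

### 3.1. Estimation of singular functions and singular components

Split the indices into halves $J_1$ and $J_2$, with $n_2=|J_2|=\lceil n/2\rceil$. Let $\hat{\mathcal C}_s$ be the sample cross-covariance operator of half $s$. Let $\hat V_s$ be the span of its $M$ leading singular functions in $L^2(\mathcal S)$, and $\hat\Pi_s$ the projection onto $\hat V_s$.

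Identify $\hat V_1$ with $\mathbb R^M$ through any orthonormal basis. For $i\in J_2$, put $Z_i=\hat\Pi_1(X_i-\bar X_1)$, where $\bar X_1$ is the mean of the first half. For matrices, $|\cdot|$ denotes the Frobenius norm.

For each $\omega\in\Omega$, let $\lambda_\omega$ be the largest $\lambda\in[0,1]$ for which there are symmetric matrices $W_i$ with $|W_i|\le\mathbb 1(|Z_i|\le\rho)$ and
$$\sup_{|\theta|=1,\ |t|\le\rho+1}\Big|\frac1{n_2}\sum_{i\in J_2}W_i(\theta^\top Z_i-t)_+-\lambda\int(\theta^\top z-t)_+\nabla^2w_\omega(z)\,dz\Big|\le n^{-1/2}. \tag{3.1}$$
This convex program is feasible, since $\lambda=0$ and $W_i=0$ qualify. The factor $\lambda_\omega$ discounts test functions that are supported where data are scarce. Among the weights that attain $\lambda_\omega$, take those minimizing $\sum_i|W_i|^2$, and set
$$\hat H_\omega=n_2^{-1}\sum_{i\in J_2}W_i(\omega)Y_i .$$

Let $\hat\Sigma$ be the matrix of $\hat{\mathcal C}_1\hat{\mathcal C}_1^*$ on $\hat V_1$, and let "off" denote the off-diagonal part of a matrix. Choose an orthogonal matrix $\hat R$ that minimizes
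$$\kappa\,|\operatorname{off}(R^\top\hat\Sigma R)|^2+\int_\Omega|\operatorname{off}(R^\top\hat H_\omega R)|^2\,d\omega . \tag{3.2}$$
The default is $\kappa=1$, while $\kappa=0$ uses curvature alone. The columns of $\hat R$, viewed as elements of $\hat V_1$, are our estimators $\hat\phi_j$. The construction is equivariant under a change of basis of $\hat V_1$. We put $\hat\psi_k=\hat{\mathcal C}_1^*\hat\phi_k/\|\hat{\mathcal C}_1^*\hat\phi_k\|$.

With $\bar X$ and $\bar Y$ the full sample means, the scores of all $n$ observations are
$$\hat\zeta_{ij}=\langle\hat\Pi_{3-s}(X_i-\bar X),\hat\phi_j\rangle\quad(i\in J_s),\qquad \hat\xi_{ik}=\langle Y_i-\bar Y,\hat\psi_k\rangle .$$
As is customary, the estimated system is given the labelling closest to the true one. If $I$ is a cube centered at the origin and the bandwidths below are equal, this convention only relabels the output.

### 3.2. Estimation of the component functions

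For a kernel $K$ and bandwidths $h_j$, let
$$K_j(u,y)=\frac{K\{(u-y)/h_j\}}{\int_{I_j}K\{(v-y)/h_j\}\,dv},\qquad u,y\in I_j,$$
and put $F_{j,u}(z)=\mathbb 1(z\in I)K_j(u,z_j)$. Writing $P_n$ for the average over the sample, define
$$\hat q_0=P_n\mathbb 1(\hat\zeta\in I),\qquad \hat q_j(u)=P_nF_{j,u}(\hat\zeta),\qquad \hat q_{jl}(u,v)=P_nF_{j,u}(\hat\zeta)F_{l,v}(\hat\zeta),$$
and $\hat g_0=P_n\{Y\mathbb 1(\hat\zeta\in I)\}/\hat q_0$. The smooth backfitting equations are
$$\hat q_j(u)\hat g_j(u)+\sum_{l\ne j}\int_{I_l}\hat q_{jl}(u,v)\hat g_l(v)\,dv=P_n\{F_{j,u}(\hat\zeta)(Y-\hat g_0)\},\qquad\int_{I_j}\hat g_j\hat q_j=0. \tag{3.3}$$

With $\hat\xi_k$ in place of $Y$, these are equations (4.8) and (4.9) of PCTM. By linearity, their solution is $\hat f_{kj}=\langle\hat g_j,\hat\psi_k\rangle$. One cycle of the backfitting iteration solves the $j$th equation for the $j$th component, for $j=1,\dots,M$ in turn. We write $\hat f^{[r]}_{kj}$ for the result of $r$ cycles.

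The *oracle* $g_j^*$ solves (3.3) with the true scores $\zeta_i$, and $f^*_{kj}=\langle g_j^*,\psi_k\rangle$.

## 4. Theoretical Results

### 4.1. Assumptions and consistency of the singular functions

Write $\varepsilon_k=\langle\varepsilon,\psi_k\rangle$. We use the following conditions.

(B1) $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, and $n^{1/5}h_j\to c_j\in(0,\infty)$.

(B2) On a fixed compact neighborhood of $I$, $\zeta$ has a continuously differentiable density $p$ that is bounded away from zero, and $E(\|\varepsilon\|^2\mid\zeta=\cdot)$ is bounded.

(B3) The $g_j$ are twice continuously differentiable.

(B4) $E\|\nu\|^2(\|Y\|^2+\|\varepsilon\|^2)<\infty$, and $P\{\operatorname{dist}(\zeta,\partial I)\le a\|\nu\|\}=o(a^{4/5})$ as $a\to0$.

(B5) There is a $C$ such that $\|E\{\varepsilon F(\zeta+D\nu)\}\|\le C\|D\|\int|F|$ for all linear $D:L^2(\mathcal S)\to\mathbb R^M$ with $\|D\|\le1/C$ and all bounded measurable $F$ that vanish for $|z|>\rho+1$.

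(B6) $E\{|\varepsilon_k|^{5/2}\mathbb 1(\zeta\in I)\}<\infty$, and $v_{kj}(u)=E(\varepsilon_k^2\mid\zeta_j=u,\zeta\in I)$ is continuous.

Conditions (B1)–(B3) and (B6) correspond to (A1)–(A5) of PCTM. Condition (B2) is slightly stronger than theirs. It is imposed on a neighborhood because estimated scores cross $\partial I$, it covers the derivative of $p$ that enters the bias, and it conditions on all of $\zeta$.

Under (B2), condition (B4) holds if $X$ and $Y$ have fourth moments. For its second part, bound the probability by
$$P\{\operatorname{dist}(\zeta,\partial I)\le\eta a^{4/5}\}+P(\|\nu\|>\eta a^{-1/5})$$
and let $\eta\to0$ after $a\to0$.

Much less than fourth moments will often do. By Jensen's inequality, the first part needs only second moments if $E(\varepsilon\mid X)=0$ and, as PCTM assume, $\nu$ is independent of $Y$. The second part holds for almost every choice of the end points of $I$ without further assumptions. Indeed, $\int P(|\zeta_j-x|\le a\|\nu\|)\,dx=2aE\|\nu\|$, so $\sum_k2^{4k/5}P(|\zeta_j-x|\le2^{-k}\|\nu\|)$ is finite for almost every $x$.

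Condition (B5) holds trivially if $E(\varepsilon\mid X)=0$, that is, if (2.2) is a model for $E(Y\mid X)$. It also holds for jointly Gaussian $(X,Y)$, since $E(\varepsilon\mid\zeta+D\nu)$ is then linear with slope $O(\|D\|)$. Example 2 in Section A.5 shows that the theorem of PCTM can fail without such a condition.

To study shrinking gaps, we let the law of $(X,Y)$ depend on $n$. We say that (B2)–(B5) hold *uniformly* if the following are true along the sequence:

- $M$, $I$ and its neighborhood are fixed, and the bounds and the $o(a^{4/5})$ term are uniform.
- $E\|Y\|^2$, $\|g_0\|$, $1/\sigma_j$, the $C^1$ norm of $p$, and the $C^2$ norms of the $g_j$ on $[-\rho-1,\rho+1]$ are bounded.
- $\|X\|^2$ is uniformly integrable.

A fixed law that satisfies (B2)–(B5) satisfies them uniformly.

Let $e_n\ge n^{-1/2}$ be a null sequence with $\|\hat{\mathcal C}_s-\mathcal C\|=O_p(e_n)$. One exists by the law of large numbers, as $\|X\|\|Y\|$ is uniformly integrable. If $E\|X\|^2\|Y\|^2$ is bounded, we may take $e_n=n^{-1/2}$. Put
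$$\delta_n=(n^{-1/2}+\kappa e_n)/\Delta_\kappa .$$

**Proposition 2.** *If (B2)–(B5) hold uniformly and $\delta_n\to0$, then $\|\hat\phi_j-\phi_j\|=O_p(\delta_n)$ and $\|\hat\psi_j-\psi_j\|=O_p(\delta_n+e_n)$.*

### 4.2. Limit theory for the component functions

Let $q_j(u)$ be the integral of $p$ over $\{z\in I:z_j=u\}$, and put
$$B_l(z)=c_l^2\Big\{g_l'(z_l)\partial_lp(z)+\tfrac12g_l''(z_l)p(z)\Big\}\int v^2K(v)\,dv,\qquad B=\sum_lB_l .$$
Let $\sum_j\beta_j(z_j)$ be the projection of $B/p$ onto the additive functions in $L^2(I,p)$, normalized by $\int_{I_j}\beta_jq_j=\int_IB_j$. The normal equations show that the $\beta_j$ are continuous. Define
$$\beta_{kj}=\langle\beta_j,\psi_k\rangle,\qquad \tau^2_{kj}(u)=\frac{v_{kj}(u)}{c_jq_j(u)}\int K^2 .$$
The bias $\beta_{kj}$ is that of PCTM. Their variance formula is printed with $\operatorname{Var}(\xi_k\mid\zeta_j=u,\zeta\in I)$, where $\xi_k=\langle Y^c,\psi_k\rangle$. It should contain the residual variance $v_{kj}(u)$, as in Mammen, Linton and Nielsen (1999).

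**Theorem 1.** *Let a fixed law satisfy (B2)–(B6), $E(\|X\|\|Y\|)^{5/3}<\infty$ and $\Delta>0$. Assume (B1) and take $\kappa=1$.*

(i) *With probability tending to one, (3.3) and its scalar versions have unique solutions.*

(ii) *There are $c>0$ and $\gamma<1$ such that, with probability tending to one, for all $r$ and all initial tuples that satisfy the constraints,*
$$\int_{I_j}(\hat f^{[r]}_{kj}-\hat f_{kj})^2q_j\le c\gamma^{2r}\Big\{1+\sum_l\int_{I_l}(\hat f_{kl}^{[0]})^2q_l\Big\}.$$

(iii) *For each $k$ and each interior point $(u_1,\dots,u_M)$ of $I$, the estimators $\hat f_{kj}(u_j)$, $1\le j\le M$, are asymptotically independent, and*
$$n^{2/5}\{\hat f_{kj}(u_j)-f_{kj}(u_j)\}\xrightarrow{d}N\big(\beta_{kj}(u_j),\tau_{kj}^2(u_j)\big).$$

Assumption (A6) of PCTM implies (B4), the moment condition and $\Delta>0$. Theorem 1 is derived from the following quantitative result.

**Theorem 2.** *Assume (B1), let (B2)–(B5) hold uniformly, and let $\delta_n\to0$. Then (i) and (ii) of Theorem 1 hold. For each interior point $u$ of $I_j$, we have $\|g_j^*(u)-g_j(u)\|=O_p(n^{-2/5})$ and*
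$$\|\hat g_j(u)-g_j^*(u)\|=O_p(\delta_n)+o_p(n^{-2/5}),\qquad \hat f_{kj}(u)-f^*_{kj}(u)=O_p(\delta_n+e_n)+o_p(n^{-2/5}).$$

Two special cases are worth recording.

*Shrinking gaps.* If $E\|X\|^2\|Y\|^2$ is bounded, $\kappa=1$ and $n^{1/2}\Delta\to\infty$, then
$$\hat f_{kj}(u)-f_{kj}(u)=O_p\big(n^{-2/5}+n^{-1/2}/\Delta\big). \tag{4.1}$$
If $n^{1/10}\Delta\to\infty$, the estimator differs from the oracle by $o_p(n^{-2/5})$.

*Curvature alone.* For a fixed law with all $d_{jl}>0$, the choice $\kappa=0$ gives $\|\hat g_j(u)-g_j^*(u)\|=o_p(n^{-2/5})$ under (B1)–(B5). Suppose in addition that $\nu$ is independent of $Y$ and $E(\varepsilon\mid X)=0$. Then, for almost every box satisfying (B2), this needs only (B1), (B3) and second moments of $X$ and $Y$, with no spectral gap at all.

### 4.3. Lower bounds

Take $I=[-1,1]^M$. For any estimator $\tilde f$, let $\ell$ be the minimum over relabellings of $\max_{k,j}\max_{u=\pm1/2}|\tilde f_{kj}(u)-f_{kj}(u)|$. We say that a pair of laws *forces error $a$* if every estimator has $P(\ell\ge a)\ge1/4$ under one of the two.

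**Theorem 3.** *For all large $n$, there are pairs of laws, satisfying (B2)–(B5) uniformly, with the following properties. The constant $c>0$ depends only on $M$ and, in (iii), on $\alpha$.*

(i) *For any $s,d\ge0$ with $0<s+d\le1$, a pair with $|\sigma_1-\sigma_2|=s$, $d_{12}=d$, $\Delta=s+d$ and bounded $E\|X\|^2\|Y\|^2$ forces error $c\min(1,n^{-1/2}/\Delta)$.*

(ii) *A pair with $\Delta\ge1$ and bounded $E\|X\|^2\|Y\|^2$ forces error $cn^{-2/5}$.*

(iii) *For any $1<\alpha<5/3$, a pair with $\Delta\ge1/2$ and bounded $E(\|X\|\|Y\|)^\alpha$ forces error $cn^{1/\alpha-1}$, which is of larger order than $n^{-2/5}$.*

Thus (4.1) is the minimax rate over laws whose gap is at least $\Delta$, for $n^{-1/2}\ll\Delta\le1$. The univariate rate is lost when $n^{1/10}\Delta\to0$. Part (i) also shows that the spectral gap and the curvature gap enter only through their sum.

## 5. Discussion

The difficulty of fitting a singular additive model is governed by $\Delta$ and not by the spectral gap alone. Since the final backfitting step uses all observations, the sample splitting costs nothing to first order.

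Some restrictions remain. The curves are fully observed, the components are estimated on a compact box, and $M$ is fixed and known. For a fixed law with $E\|X\|^2\|Y\|^2<\infty$, Weyl's inequality shows that $M$ is consistently estimated by the number of singular values of $\hat{\mathcal C}_1$ above $n^{-1/4}$. The theory concerns a global minimizer of (3.2), and we have not studied the method numerically. When $\Delta$ is exactly of order $n^{-1/10}$, we obtain the univariate rate but do not claim equivalence to the oracle.

## Appendix

Throughout, $h=n^{-1/5}$, and $C$ is a constant that may change from line to line. We use symmetrization and three standard facts. For the first two, see van der Vaart and Wellner (1996, Sections 2.6, 2.7 and 2.14).

(F1) Intersections of $2M$ half-spaces of $\mathbb R^M$ pick out at most $n^C$ subsets of $n\ge2$ points. Over these sets, $E\sup|P_n-P|\le Cn^{-1/2}$ for every law $P$.

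(F2) The same expectation bound holds over a uniformly bounded class of functions that is uniformly Lipschitz in a bounded Euclidean parameter.

(F3) For independent random signs and vectors $x_i$ in a Hilbert space, $P(\|\sum\pm x_i\|\ge t)\le2\exp(-t^2/2\sum\|x_i\|^2)$ (Pinelis (1994, Theorem 3.5)). Hence the maximum of $N$ such norms has second moment at most $C\log(2N)\max\sum\|x_i\|^2$.

### A.1. Joint diagonalization and proof of Proposition 1

**Lemma 1.** *Let $\mathbf A=\operatorname{diag}(a_1,\dots,a_M)$ and $\hat{\mathbf A}$ be matrices with entries in a Hilbert space. Put $\gamma=\min_{j\ne l}\|a_j-a_l\|$ and $\eta=|\hat{\mathbf A}-\mathbf A|$, and suppose that $\eta<\gamma/8$. If $R$ minimizes $|\operatorname{off}(R^\top\hat{\mathbf A}R)|$ over orthogonal matrices, there is a signed permutation matrix whose columns are within $4\eta/\gamma$ of those of $R$.*

*Proof.* Conjugation preserves $|\cdot|$, and the identity is a competitor. Hence $|\operatorname{off}(R^\top\mathbf AR)|\le2\eta$. Since the rows and columns of $R$ are unit vectors,
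$$|\operatorname{off}(R^\top\mathbf AR)|^2=\sum_k\Big\{\sum_jR_{jk}^2\|a_j\|^2-\Big\|\sum_jR_{jk}^2a_j\Big\|^2\Big\}=\sum_k\sum_{j<l}R_{jk}^2R_{lk}^2\|a_j-a_l\|^2 .$$
With $x_k=\max_j|R_{jk}|$, we have $\sum_{j<l}R_{jk}^2R_{lk}^2=(1-\sum_jR_{jk}^4)/2\ge(1-x_k)/2$. The squared distance from column $k$ to the nearest signed coordinate vector is $2(1-x_k)$, which is therefore at most $16\eta^2/\gamma^2<1/4$. Two orthogonal columns cannot both be this close to the same axis. ∎

*Proof of Proposition 1.* A second system has the form $\phi_k'=\sum_jR_{jk}\phi_j$ with $R$ orthogonal and $R^\top\operatorname{diag}(\sigma_j^2)R$ diagonal. The two representations of $E(Y\mid\zeta)$ agree on $I$ by continuity. So $R^\top H_\omega R$ is diagonal for $\omega\in\Omega_I$. Apply Lemma 1 with $\eta=0$ and $a_j=(\sigma_j^2,(H_{\omega,jj})_{\omega\in\Omega_I})$. It shows that $R$ is a signed permutation, and the $\psi_j=\mathcal C^*\phi_j/\sigma_j$ follow.

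For the second claim, rotate $(\phi_j,\phi_l)$ and $(\psi_j,\psi_l)$ by the same angle. This preserves (2.1), leaves $z_j^2+z_l^2$ unchanged, and keeps linear terms additive. ∎

### A.2. Proof of Proposition 2

*Step 1: the singular space.* Let $Q$ project onto the orthogonal complement of the $\phi_j$. Since $Q\mathcal C=0$, the operator $Q\hat{\mathcal C}_s$ is a sample cross-covariance of the uncorrelated variables $\nu$ and $Y$. By (B4), $\|Q\hat{\mathcal C}_s\|=O_p(n^{-1/2})$.

The $M$th singular value of $\hat{\mathcal C}_s$ is at least $\min_j\sigma_j-o_p(1)$. A singular triple $\hat{\mathcal C}_sv=\hat\sigma u$ satisfies $\|Qu\|\le\|Q\hat{\mathcal C}_s\|/\hat\sigma$. Thus $\|Q\hat\Pi_s\|=O_p(n^{-1/2})$. As both spaces have dimension $M$, orthonormalizing the $\hat\Pi_s\phi_j$ yields a basis $\tilde\phi_{sj}$ of $\hat V_s$ with $\|\tilde\phi_{sj}-\phi_j\|=O_p(n^{-1/2})$. Consequently,
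$$(\langle X^c,\tilde\phi_{sj}\rangle)_{j\le M}=\tilde A_s(\zeta+\tilde D_s\nu),\qquad|\tilde A_s-\mathrm{Id}|+\|\tilde D_s\|=O_p(n^{-1/2}), \tag{A.1}$$
where $\tilde A_s$ and $\tilde D_s$ depend only on half $s$.

By equivariance, we may analyze (3.1) and (3.2) in the basis $(\tilde\phi_{1j})$. Then $\hat\Sigma=\operatorname{diag}(\sigma_j^2)+O_p(e_n)$, and $|Z_i-\zeta_i|\le O_p(n^{-1/2})(1+\|X_i^c\|)$ with a factor common to all $i$. By uniform integrability,
$$\max_i|Z_i-\zeta_i|=o_p(1),\qquad n_2^{-1}\sum_{i\in J_2}|Z_i-\zeta_i|=O_p(n^{-1/2}). \tag{A.2}$$

*Step 2: the Hessians.* We show that
$$\int_\Omega|\hat H_\omega-\lambda_\omega H_\omega|^2d\omega=O_p(n^{-1}). \tag{A.3}$$
Write $Y_i=m(Z_i)+\{m(\zeta_i)-m(Z_i)\}+\varepsilon_i$. For $|x|\le\rho$,
$$g_j(x)=g_j(-\rho)\{(x+\rho+1)_+-(x+\rho)_+\}+g_j'(-\rho)(x+\rho)_++\int_{-\rho}^\rho g_j''(t)(x-t)_+\,dt,$$
and the constant $g_0$ has a representation of the same kind. So (3.1) gives $|n_2^{-1}\sum W_im(Z_i)-\lambda_\omega H_\omega|\le Cn^{-1/2}$ for all $\omega$. The second term contributes $O_p(n^{-1/2})$ uniformly in $\omega$, by (A.2) and $|W_i|\le\mathbb 1(|Z_i|\le\rho)$.

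For the third term, condition on the first half and put $\eta_i=E(\varepsilon_i\mid Z_i)$. The weights are functions of the $Z_i$, so
$$E\Big|n_2^{-1}\sum W_i(\varepsilon_i-\eta_i)\Big|^2\le E\|\varepsilon\|^2/n_2\quad\text{for each }\omega .$$
By (A.1) and (B5), with probability tending to one, the vector measure $\Gamma\mapsto E\{\varepsilon_i\mathbb 1(Z_i\in\Gamma)\}$ is bounded in norm by $C\|\tilde D_1\|$ times Lebesgue measure on $\{|z|\le\rho\}$. Its total variation there is $E\{\|\eta_i\|\mathbb 1(|Z_i|\le\rho)\}$, which is therefore $O_p(n^{-1/2})$. This proves (A.3).

*Step 3: the factors $\lambda_\omega$.* For $\omega\in\Omega_I$, consider the weights $W_i^0=\nabla^2w_\omega(\zeta_i)/p(\zeta_i)$, set to zero if $\zeta_i\notin I$. They are uniformly bounded. By (A.2), with probability tending to one they vanish whenever $|Z_i|>\rho$. Moreover,
$$E\{W_i^0(\theta^\top\zeta_i-t)_+\}=\int(\theta^\top z-t)_+\nabla^2w_\omega(z)\,dz .$$
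By (F2) and (A.2), the left side of (3.1), evaluated at $\lambda=1$ and $W^0$, is $O_p(n^{-1/2})$ uniformly in $\omega\in\Omega_I$. Hence there is a random $L_n\ge1$, with $L_n=O_p(1)$, such that $(1/L_n,W^0/L_n)$ is feasible for all these $\omega$. Thus $\inf_{\Omega_I}\lambda_\omega\ge1/L_n$.

*Step 4: the rotation.* Apply Lemma 1 with $a_j=(\kappa\sigma_j^2,(\lambda_\omega H_{\omega,jj})_{\omega\in\Omega})$ and $\hat{\mathbf A}=(\kappa\hat\Sigma,(\hat H_\omega)_{\omega\in\Omega})$. Steps 1–3 give $\eta=O_p(n^{-1/2}+\kappa e_n)$ and $\gamma\ge\Delta_\kappa/(CL_n)$. So $\|\hat\phi_j-\tilde\phi_{1j}\|=O_p(\delta_n)$ after relabelling. Since $\Delta_\kappa$ is bounded, $n^{-1/2}=O(\delta_n)$, and the first claim follows. The second follows from $\hat{\mathcal C}_1^*\hat\phi_j=\sigma_j\psi_j+O_p(\delta_n+e_n)$. ∎

### A.3. Proofs of Theorems 1 and 2

By (A.1) and Proposition 2, the scores in each half have the form
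$$\hat\zeta_i=A(\zeta_i+D\nu_i)+b,\qquad\|D\|\le Ln^{-1/2},\qquad|A-\mathrm{Id}|+|b|\le L\delta_n, \tag{A.4}$$
on an event whose probability is close to one for large $L$. Here $D$ depends only on the other half, while $A$ and $b$ may depend on all the data. It suffices to work on this event with $L$ fixed.

Put $t_i=n^{-1/2}\|\nu_i\|$, so that $\max_it_i=o_p(1)$. If $\hat\zeta_i\in I$, then $|\zeta_i|\le C(1+t_i)$. Therefore
$$|\hat\zeta_i-\zeta_i|\le C(\delta_n+t_i)\quad\text{whenever }\zeta_i\in I\text{ or }\hat\zeta_i\in I. \tag{A.5}$$

**The backfitting operator.** A star denotes an oracle quantity. Let $\bar q_0,\bar q_j,\bar q_{jl}$ be the expectations of $q_0^*,q_j^*,q_{jl}^*$. They are the total mass and the marginals of
$$\bar q(z)=\int_I\prod_lK_l(z_l,y_l)\,p(y)\,dy .$$
This function is bounded away from zero and infinity on $I$, because $\int K_l(u,y)\,dy\in[1/2,2]$. For tuples $d=(d_1,\dots,d_M)$ of scalar or Hilbert-valued functions, define
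$$(\hat Td)_j(u)=\hat q_j(u)d_j(u)+\sum_{l\ne j}\int\Big\{\hat q_{jl}(u,v)-\frac{\hat q_j(u)\hat q_l(v)}{\hat q_0}\Big\}d_l(v)\,dv,$$
and define $T^*$ and $\bar T$ in the same way. Fix an interior point $(u_1,\dots,u_M)$ of $I$. For $s=1,2$, put
$$\|d\|_{(s)}=\sum_j\Big\{\|d_j(u_j)\|+\Big(\int\|d_j\|^s\Big)^{1/s}\Big\}.$$

**Lemma 2.** *The differences $\hat q_0-\bar q_0$, $\hat q_j-\bar q_j$ and $\hat q_{jl}-\bar q_{jl}$ are uniformly $o_p(1)$. With probability tending to one, the following hold.*

(a) *For every $j$ and $u$, at most $Cnh$ indices satisfy $F_{j,u}(\hat\zeta_i)\ne0$.*

(b) *$\hat T$ is self-adjoint on $L^2$ with spectrum in $[1/C,C]$, and $\|\hat T^{-1}d\|_{(1)}\le C\|d\|_{(1)}$.*

*The same statements hold for the oracle, and (b) holds for $\bar T$.*

*Proof.* Fix $\eta>0$ and $j\ne l$. Partition $I$ into boxes $\Gamma$ whose sides in directions $j$ and $l$ have lengths in $[\eta h,2\eta h]$, and whose other sides are the full intervals.

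Apart from a fraction $O_p(n^{-1/2})$ of the indices, $t_i\le n^{-1/4}$, and then $|\hat\zeta_i-(A\zeta_i+b)|\le Cn^{-1/4}$. Let $\Gamma^\pm$ be $\Gamma$ enlarged or shrunk by this amount. By (F1), within each half the fraction of $\hat\zeta_i$ in $\Gamma$ lies between the values of $P(A\zeta+b\in\Gamma^\pm)$, evaluated at the realized $(A,b)$, up to a uniform $O_p(n^{-1/2})$ error. By (B2) and $n^{-1/4}=o(h)$, both values equal $P(\zeta\in\Gamma)+o(h^2)$. Since $n^{-1/2}=o(h^2)$,
$$\max_\Gamma|P_n\mathbb 1(\hat\zeta\in\Gamma)-P(\zeta\in\Gamma)|=o_p(h^2).$$
This gives (a).

On $I$, the function $F_{j,u}F_{l,v}$ is bounded by $Ch^{-2}$, has Lipschitz constant $Ch^{-3}$, and is nonzero on $O(\eta^{-2})$ boxes. Approximating it by a step function gives $\sup|\hat q_{jl}-\bar q_{jl}|\le C\eta+o_p(1)$. Let $\eta\to0$. Integration gives the claims for $\hat q_j$ and $\hat q_0$.

With $\bar d_j=\int d_j\bar q_j/\bar q_0$, direct expansion gives
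$$\langle\bar Td,d\rangle=\int_I\Big\|\sum_j\{d_j(z_j)-\bar d_j\}\Big\|^2\bar q(z)\,dz+\bar q_0\sum_j\|\bar d_j\|^2 .$$
We have $\bar q\ge C^{-1}\prod_j(\bar q_j/\bar q_0)$, and the centered terms are orthogonal under this product density. So the right side is at least $C^{-1}\sum_j\int\|d_j\|^2$. The spectral bounds carry over to $\hat T=\bar T+o_p(1)$.

Finally, write $\hat T=\mathcal Q+\mathcal K$, where $\mathcal Q$ is multiplication by the $\hat q_j$ and $\mathcal K$ has a bounded kernel. Then
$$\hat T^{-1}=\mathcal Q^{-1}-\hat T^{-1}\mathcal K\mathcal Q^{-1}. \tag{A.6}$$
As $\mathcal K$ maps $L^1$ boundedly into $L^\infty$, the inverse is bounded on $L^1$. The pointwise bound follows from $\hat T^{-1}=\mathcal Q^{-1}(\mathrm{Id}-\mathcal K\hat T^{-1})$. The oracle is the case $A=\mathrm{Id}$, $D=0$, $b=0$. ∎

The right side of the first equation in (3.3) integrates to zero, and $\int(\hat Td)_j=\int\hat q_jd_j$. So (3.3), with its constraints, is equivalent to setting $\hat T\hat g$ equal to that right side. Lemma 2 now proves (i).

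Put $\tilde g_l(y)=\int K_l(v,y)g_l(v)\,dv$, and define
$$G_{j,u}(z)=F_{j,u}(z)\Big[g_j(z_j)-g_j(u)+\sum_{l\ne j}(g_l-\tilde g_l)(z_l)\Big],$$
$$\hat U_j(u)=P_n\big[F_{j,u}(\hat\zeta)\{\varepsilon+m(\zeta)-m(\hat\zeta)\}+G_{j,u}(\hat\zeta)\big],\qquad \hat N_j=\int g_j\hat q_j=P_n\{\mathbb 1(\hat\zeta\in I)\tilde g_j(\hat\zeta_j)\}.$$
Substitution shows that the $j$th component of $\hat T(\hat g-g)$ is $\hat U_j$ plus a constant multiple of $\hat q_j$. Its integral is $-\hat N_j$, which determines the constant:
$$\hat T(\hat g-g)=\hat S,\qquad\hat S_j=\hat U_j-\frac{\hat q_j}{\hat q_0}\Big(\int\hat U_j+\hat N_j\Big). \tag{A.7}$$
Likewise, $T^*(g^*-g)=S^*$.

On $I$, the function $F_{j,u}$ is $O(h^{-1})$ with Lipschitz constant $O(h^{-2})$. The bracket in $G_{j,u}$ is $O(h)$ on the support of $F_{j,u}$ and has a bounded Lipschitz constant. Thus $G_{j,u}$ is bounded, with Lipschitz constant $C/h$ on $I$.

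**Lemma 3.** *Under the conditions of Theorem 2, $\|U^*\|_{(1)}$, $\|N_j^*\|$ and $\|g^*-g\|_{(1)}$ are $O_p(h^2)$, and $\|U^*\|_{(2)}=o_p(1)$. For a fixed law,*
$$g_j^*(u_j)-g_j(u_j)=\frac{P_n\{\varepsilon F_{j,u_j}(\zeta)\}}{q_j(u_j)}+h^2\beta_j(u_j)+o_p(h^2). \tag{A.8}$$

*Proof.* Write $U_j^*(u)=V_j(u)+P_nG_{j,u}(\zeta)$, where $V_j(u)=P_n\{\varepsilon F_{j,u}(\zeta)\}$. Uniformly in $u$, we have $E\|V_j(u)\|^2\le C/(nh)=Ch^4$. The second term has mean $O(h)$ and variance $O(h/n)$. This gives the $\|\cdot\|_{(2)}$ bound. Also, $\int V_j$ and $N_j^*-EN_j^*$ are $O_p(n^{-1/2})$.

The mean $EG_{j,u}(\zeta)$ is the $j$th marginal of the left side of
$$\int_I\prod_lK_l(z_l,y_l)\{m(y)-m(z)\}p(y)\,dy=\bar q(z)\sum_la_l(z_l)+h^2B^{(n)}(z). \tag{A.9}$$
This identity defines $B^{(n)}$, with
$$a_l(u)=g_l'(u)\frac{\int K_l(u,y)(y-u)\,dy}{\int K_l(u,y)\,dy}.$$
The function $a_l$ is $O(h)$, and it vanishes at distance more than $2h_l$ from the ends of $I_l$. So $\|a\|_{(1)}=O(h^2)$. By Taylor expansion, $B^{(n)}$ is uniformly bounded. For a fixed law it converges to $B$ at each interior point.

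Since $\int g_jq_j=0$, the univariate version of (A.9) gives
$$EN_j^*=-\iint K_j(u,y)\{g_j(y)-g_j(u)\}q_j(y)\,dy\,du=-\int a_j\bar q_j+O(h^2).$$
For a fixed law, the last remainder is $-h^2\int_IB_j+o(h^2)$. The $O_p(h^2)$ bounds now follow from (A.7) and Lemma 2.

For a fixed law, these bounds and Lemma 2 give $g^*-g=\bar T^{-1}(V+\bar S)+o_p(h^2)$ in $\|\cdot\|_{(1)}$. Here $\bar S$ is defined as in (A.7), with each ingredient replaced by the expectation of its oracle version.

Put $d_j=a_j+h^2\beta_j$. The marginals of $B-p\sum_l\beta_l$ vanish by the definition of $\beta$. By (A.9) and dominated convergence, $EG_{j,\cdot}(\zeta)$ equals the $j$th marginal of $\bar q\sum_ld_l$ up to $o(h^2)$ in $\|\cdot\|_{(1)}$. The normalization of $\beta_j$ gives $EN_j^*=-\int d_j\bar q_j+o(h^2)$. Together these say that $\bar S=\bar Td+o(h^2)$. Hence $(\bar T^{-1}\bar S)_j(u_j)=h^2\beta_j(u_j)+o(h^2)$.

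Finally, apply (A.6) to $\bar T$. At each point, $\mathcal K\mathcal Q^{-1}V$ is an average of independent centered terms bounded by $C\|\varepsilon_i\|$. It is therefore $O_p(n^{-1/2})$ in $\|\cdot\|_{(1)}$. Since $\bar q_j(u_j)\to q_j(u_j)$, (A.8) follows. ∎

**Lemma 4.** *Under the conditions of Theorem 2, $\|\hat U-U^*\|_{(2)}+\sum_j\|\hat N_j-N_j^*\|=O_p(\delta_n)+o_p(h^2)$.*

*Proof.* We drop the index $j$ from $F$ and $G$.

*Boundary crossings.* If exactly one of $\zeta_i$ and $\hat\zeta_i$ lies in $I$, then $\operatorname{dist}(\zeta_i,\partial I)\le C(\delta_n+t_i)$ by (A.5). By (B2) and (B4), the fraction of such indices is $O_p(\delta_n)+o_p(h^2)$. As $\tilde g_j$ is bounded and Lipschitz, this and (A.5) give the bound for $\hat N_j-N_j^*$.

*Terms without $\varepsilon$.* Let $\mathcal W_u$ be the set of indices with $F_u(\zeta_i)\neq0$ or $F_u(\hat\zeta_i)\neq0$. By Lemma 2, $|\mathcal W_u|\le Cnh$. Apart from the crossings, whose contributions to $G_u$ are bounded, both $P_n[F_u(\hat\zeta)\{m(\zeta)-m(\hat\zeta)\}]$ and $P_n\{G_u(\hat\zeta)-G_u(\zeta)\}$ are bounded in norm by
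$$\frac C{nh}\sum_{i\in\mathcal W_u}(\delta_n+t_i)\le C\delta_n+Ch^2\Big(\sum_{i\in\mathcal W_u}t_i^2\Big)^{1/2}.$$
For every $x>0$, the last sum is at most $Cx^2h+P_n\{\|\nu\|^2\mathbb 1(\|\nu\|>x)\}$. By uniform integrability, it is $o_p(1)$ uniformly in $u$.

*The noise term.* Consider one half and condition on the other, so that $D$ is fixed. For $(A,b)$ in the range (A.4), put
$$\Phi_{A,b}=F_u\{A(\zeta+D\nu)+b\}-F_u(\zeta).$$
By (B5) and $E(\varepsilon\mid\zeta)=0$, we have $\|E\varepsilon\Phi_{A,b}\|\le Cn^{-1/2}$.

Let $\bar\delta=\delta_n+n^{-1/4}$. By (A.5), every $|\Phi_{A,b}|$ is at most
$$\bar\Phi=\frac Ch\Big[\min\Big(1,\frac{\bar\delta}h\Big)\mathbb 1\{\zeta\in I,\ |\zeta_j-u|\le C(h+\bar\delta)\}+\mathbb 1\{\operatorname{dist}(\zeta,\partial I)\le C\bar\delta\}+\mathbb 1(\|\nu\|>n^{1/4})\Big].$$
Now $\min(1,\bar\delta/h)^2(h+\bar\delta)\le2\bar\delta$. So (B2) and (B4) give $E\|\varepsilon\|^2\bar\Phi^2\le C\bar\delta/h^2$, uniformly in $u$.

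Given the data, (F1) shows that the indicators $\mathbb 1\{A(\zeta_i+D\nu_i)+b\in I\}$ form at most $n^C$ patterns. Within one pattern, the vector of values of $\Phi_{A,b}$ is Lipschitz in $(A,b)$ for the maximum norm, with constant $Ch^{-2}$. Hence the set of these vectors contains an $n^{-1}$-net of itself with at most $n^C$ elements. Symmetrization and (F3) yield
$$E\sup_{A,b}\Big\|n^{-1}\sum_i(\varepsilon_i\Phi_{A,b,i}-E\varepsilon\Phi_{A,b})\Big\|^2\le\frac{C\bar\delta\log n}{nh^2}+\frac{C}{n^2}\le C\bar\delta h^3\log n .$$
The square root of this bound is at most
$$C\{\delta_n+h^3\log n+h^2(n^{-1/20}\log n)^{1/2}\}=O(\delta_n)+o(h^2).$$
The bound is uniform in $u$, so it applies at $u_j$ and after integration. The supremum covers the data-dependent $(A,b)$. ∎

*Proof of Theorem 2.* Lemmas 2–4 give $\|\hat S-S^*\|_{(1)}=O_p(\delta_n)+o_p(h^2)$. By (A.7),
$$\hat g-g^*=\hat T^{-1}\{\hat S-S^*-(\hat T-T^*)(g^*-g)\}.$$
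The last term is $o_p(h^2)$ in $\|\cdot\|_{(1)}$, by Lemmas 2 and 3. This proves the bound for $\hat g_j$. The bound for $\hat f_{kj}$ follows from Proposition 2 and
$$\hat f_{kj}-f^*_{kj}=\langle\hat g_j-g_j^*,\hat\psi_k\rangle+\langle g_j^*,\hat\psi_k-\psi_k\rangle .$$

It remains to prove (ii). The iteration preserves the constraints, so it is the block Gauss–Seidel method for $\hat T$. Let $d$ and $d'$ be the errors before and after a cycle, put $\mathcal E(d)=\langle\hat Td,d\rangle$, and use $L^2$ norms. Each update minimizes $\mathcal E$ over one block, so
$$\mathcal E(d)-\mathcal E(d')=\langle\mathcal Q(d'-d),d'-d\rangle\ge\|d'-d\|^2/C .$$
Also, $(\hat Td')_j=\sum_{l>j}\hat T_{jl}(d_l'-d_l)$. By Lemma 2,
$$\mathcal E(d')\le C\|\hat Td'\|^2\le C\|d'-d\|^2\le C\{\mathcal E(d)-\mathcal E(d')\}.$$
So $\mathcal E$ contracts by the factor $C/(1+C)$ in each cycle. Lemmas 3 and 4 give $\|\hat S\|_{(2)}=o_p(1)$, so $\hat g-g=o_p(1)$ in $L^2$. The $\hat f_{kj}$ are thus bounded in $L^2$ by a constant with probability tending to one, and (ii) follows. ∎

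*Proof of Theorem 1.* Truncate $X^c\otimes Y^c$ where its Hilbert–Schmidt norm exceeds $\eta n^{3/5}$. By the moment condition, no observation is truncated with probability tending to one, and the truncation bias is $o(n^{-2/5})$. The truncated average has variance at most $C\eta^{1/3}n^{-4/5}$. Letting $\eta\to0$ shows that $\|\hat{\mathcal C}_s-\mathcal C\|=o_p(n^{-2/5})$. So we may take $e_n=o(n^{-2/5})$, and then $\delta_n=o(n^{-2/5})$.

By Theorem 2 and (A.8), it remains to find the joint limit of the sums $n^{-3/5}\sum_i\varepsilon_{ik}F_{j,u_j}(\zeta_i)$, $1\le j\le M$. Their variances tend to $c_j^{-1}q_j(u_j)v_{kj}(u_j)\int K^2$, and their covariances are $O(h)$ by (B2). Each summand is at most $Cn^{-2/5}|\varepsilon_{ik}|\mathbb 1(\zeta_i\in I)$ in absolute value. Lindeberg's condition holds because, by (B6),
$$n^{1/5}E\{\varepsilon_k^2\mathbb 1(\zeta\in I,|\varepsilon_k|>\eta n^{2/5})\}\le\eta^{-1/2}E\{|\varepsilon_k|^{5/2}\mathbb 1(\zeta\in I,|\varepsilon_k|>\eta n^{2/5})\}\to0 .$$
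This proves (iii). ∎

### A.4. Proof of Theorem 3

Embed $\mathbb R^M$, with standard basis $\chi_1,\dots,\chi_M$, isometrically in both function spaces. In all cases $\varepsilon\sim N(0,\mathrm{Id})$ is independent of $X$, and $\nu=0$. So (B4) and (B5) are trivial, and the uniform bounds in (B2) and (B3) can be read off from the constructions.

The functionals
$$\Lambda=\max_{k\ne j}\max_{u=\pm1/2}|f_{kj}(u)|,\qquad\Lambda'=\tfrac12\max_j|f_{jj}(1/2)+f_{jj}(-1/2)|$$
are invariant under relabelling, and their plug-in estimates err by at most $\ell$. Suppose that one of them differs by $2a$ between two laws whose $n$-fold products are within $1/2$ in total variation. By Le Cam's two-point argument, the pair forces error $a$.

(i) Let $X\sim N(0,\Sigma)$ with $\Sigma^{-1}=\operatorname{diag}(1,2,1,\dots,1)$. Obtain $\phi_1,\phi_2$ by rotating $\chi_1,\chi_2$ through the angle $\theta$, and let $\phi_j=\chi_j$ for $j\ge3$. Take $\sigma_1=1+s$, $\sigma_2=1$ and $\sigma_j=j$ for $j\ge3$, and set
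$$Y=\sum_j\sigma_j\phi_j\phi_j^\top\Sigma^{-1}X+a_0(\phi_1^\top X)^2\phi_1+\varepsilon .$$
Third moments of $X$ vanish, so (2.1) holds with $\psi_j=\phi_j$, and the regression is additive in $\zeta$. The gap $d_{12}$ is a fixed positive multiple of $|a_0|$, and we choose $a_0$ so that $d_{12}=d$. All other pairs have spectral gap at least one. Hence $\Delta=s+d$.

The regression function depends on $\theta$ only through terms multiplied by $s$ or $a_0$. So the Kullback–Leibler divergence between the samples at angles $\theta$ and $0$ is at most $Cn\theta^2\Delta^2$. At $\theta=0$ we have $\Lambda=0$. In general $f_{12}(u)=(1+s)u\sin\theta\cos\theta$, so $\Lambda\ge|\sin2\theta|/4$. Take $\theta$ to be a small multiple of $\min(1,n^{-1/2}/\Delta)$ and apply Pinsker's inequality.

(ii) Start from the law in (i) with $\theta=0$, $s=1$ and $d=0$, for which $\Lambda'=0$. Let $\varphi$ be a smooth compactly supported function with $\varphi(0)=1$, and add to $Y$ the term
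$$\eta h^2\big[\varphi\{(\zeta_1-1/2)/h\}+\varphi\{(-\zeta_1-1/2)/h\}\big]\chi_1 .$$
This term is even in $X$, so $\mathcal C$ is unchanged, and its second derivative is bounded. Now $\Lambda'=\eta h^2\{1+O(h)\}$, while the divergence is at most $C\eta^2nh^5=C\eta^2$. Take $\eta$ small.

(iii) Let $Y=\Theta X+\varepsilon$ with $\Theta=\operatorname{diag}(1,\dots,M)$. Under the first law, $X\sim N(0,\mathrm{Id})$ and $\Lambda=0$. Under the second, with probability $\pi_n=1/(4n)$, $X$ is replaced by $\pm n^{1/(2\alpha)}\chi$, where $\chi=\chi_1+\chi_2$ and the sign is random. The samples are within $1/4$ in total variation, and $E\|X\|^{2\alpha}$ and $E(\|X\|\|Y\|)^\alpha$ are bounded.

Under the second law, $X$ has covariance $\Sigma=(1-\pi_n)\mathrm{Id}+\gamma_n\chi\chi^\top$, with $\gamma_n=n^{1/\alpha-1}/4\to0$. Since $\mathcal C=\Sigma\Theta\to\Theta$, we have $\Delta\ge1/2$ for large $n$, and $\phi_j\to\chi_j$. From $\Theta=\mathcal C^*\Sigma^{-1}$ and $\phi_1^\top\phi_2=0$,
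$$f_{12}(u)=u\,\psi_1^\top\Theta\phi_2=u\,\sigma_1\phi_1^\top\Sigma^{-1}\phi_2=-u\gamma_n\{1+o(1)\}.$$
So $\Lambda\ge\gamma_n/3$ for large $n$. ∎

### A.5. Two examples

Both examples concern the usual sample singular functions, as used by PCTM.

**Example 1 (a tie).** Let $X$ and $\varepsilon$ be independent standard normal vectors in $\mathbb R^2$. Let $Y=X+(X_1^2-1)\chi_1+\varepsilon$ and $I=[-1,1]^2$. Then $\mathcal C=\mathrm{Id}$ and $d_{12}>0$, so Theorem 1 applies.

The sample cross-covariance $\hat{\mathcal C}$ satisfies $n^{1/2}(\hat{\mathcal C}\hat{\mathcal C}^\top-\mathrm{Id})\to G+G^\top$ in law, where $G$ is a nondegenerate Gaussian matrix. Hence the angle $\hat\theta$ of the leading sample singular vector has an atomless limit law modulo $\pi$.

In the sample coordinates $z$, the regression function is an additive function plus $\pm\sin(2\hat\theta)z_1z_2\chi_1$. The product $z_1z_2$ is orthogonal to all additive functions on $I$ and has $L^2(I)$ norm $2/3$. So every fit that is additive in these scores has $L^2(I)$ error at least $(2/3)|\sin2\hat\theta|$, which does not tend to zero in probability.

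**Example 2 (the role of (B5)).** Take $M=1$, $I=[-1,1]$ and $\zeta\sim N(0,1)$. Let $f$ be smooth, bounded and odd, zero on $[-2,2]$ and positive beyond $2$. Given $\zeta$, let $\varepsilon$ and $\nu_0$ be symmetric signs with
$$E(\varepsilon\nu_0\mid\zeta)=\operatorname{sign}(\zeta)\mathbb 1(|\zeta|\le2).$$
Put $X=\zeta\chi_1+\nu_0\chi_2$ and $Y=f(\zeta)+\varepsilon$. For bounded $\varphi$,
$$E\{\nu_0\varphi(Y)\}=\tfrac12\{\varphi(1)-\varphi(-1)\}E\{\operatorname{sign}(\zeta)\mathbb 1(|\zeta|\le2)\}=0,$$
so $\nu_0$ is independent of $Y$. All assumptions of PCTM hold for a kernel and bandwidth $h_1$ as in their (A1) and (A2). We take $K(0)>0$.

The sample singular vector has an angle $\hat\theta$ for which $n^{1/2}\hat\theta$ has a nondegenerate normal limit. For bounded $\zeta_i$, the estimated score is $\zeta_i+\hat\theta\nu_{0i}+b+O_p(n^{-1})$, with a common shift $b=O_p(n^{-1/2})$. Expanding the kernel gives
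$$\frac1{nh_1}\sum_i\varepsilon_iK(\hat\zeta_i/h_1)=\frac{\hat\theta}{h_1}\cdot\frac1{nh_1}\sum_i\varepsilon_i\nu_{0i}K'(\zeta_i/h_1)+O_p(n^{-2/5}).$$
The last average tends to $-2K(0)p(0)$. The density estimate at zero tends to $p(0)$, and the estimated intercept is $O_p(n^{-1/2})$. So the estimator of $f(0)=0$ equals $-2K(0)\hat\theta/h_1+o_p(n^{-3/10})$. It is of exact order $n^{-3/10}$, not $n^{-2/5}$.
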